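\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}\newcommand{\E}{\mathbb E}\newcommand{\X}{\mathbf X}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}\newcommand{\cP}{\mathcal P}\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\dv}{div}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}

\begin{document}
\title{Linearized controllability and exponential mixing of the Boussinesq system in a two dimensional channel with a rough wall temperature}
\author{Claude}
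\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Boussinesq system in a periodic two dimensional channel with no-slip walls and a constant pressure gradient. The temperature of one wall is a combination of finitely many fixed trigonometric profiles. If they include the five lowest Fourier modes, we prove that they approximately control the system linearized around any trajectory whose wall temperature is rough in time, as a Brownian path is. This holds for all values of the physical parameters, and the mean flow is controlled. We deduce that arbitrarily weak Ornstein--Uhlenbeck fluctuations of these five modes make the nonlinear system uniquely ergodic and exponentially mixing, at all Rayleigh, Prandtl and Reynolds numbers. A single profile $1+\varepsilon g$, with $g$ free of symmetries and $|\varepsilon g|<1$, is enough outside a finite set of Prandtl numbers and a countable set of $\varepsilon$; in that case we prove mixing for zero pressure gradient. The proof reads the successive normal derivatives of the adjoint state at the wall from the high time frequencies of the observation.
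\end{abstract}
\tableofcontents

\section{Introduction}
Let $\T=\R/2\pi\Z$, $L>0$ and $\Omega=\T\times(0,L)$, with points $(x,z)$. A fluid of viscosity $\nu>0$ and thermal diffusivity $\alpha>0$, pushed by a constant pressure gradient $G\in\R$, is described by
\begin{equation}\label{eq:B}
\left\{\begin{array}{ll}
\partial_tu+u\cdot\nabla u-\nu\Delta u+\nabla p=\theta e_2+Ge_1,\quad \dv u=0&\text{in }\Omega,\\
\partial_t\theta+u\cdot\nabla\theta-\alpha\Delta\theta=0&\text{in }\Omega,\\
u|_{z=0}=u|_{z=L}=0,\quad\theta|_{z=0}=h,\quad\theta|_{z=L}=0.
\end{array}\right.
\end{equation}
The \emph{state} is $y=(u,\theta)$. The only \emph{input} is the wall temperature
\[
h(t,x)=\sum_{i=1}^d\eta_i(t)b_i(x),
\]
where $b_1,\dots,b_d$ is a basis of a space $\cE$ of real trigonometric polynomials. The change $(z,u_2,\theta)\mapsto(L-z,-u_2,-\theta)$ exchanges the walls, so it does not matter which one is heated.

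The linearization around a solution $y$ is
\begin{equation}\label{eq:L}
\left\{\begin{array}{l}
\partial_tv+u\cdot\nabla v+v\cdot\nabla u-\nu\Delta v+\nabla\pi=\vartheta e_2,\quad\dv v=0,\\
\partial_t\vartheta+u\cdot\nabla\vartheta+v\cdot\nabla\theta-\alpha\Delta\vartheta=0,\\
v|_{z=0}=v|_{z=L}=0,\quad\vartheta|_{z=0}=\zeta,\quad\vartheta|_{z=L}=0,
\end{array}\right.
\end{equation}
with control $\zeta(t)\in\cE$. For $y=0$ we call \eqref{eq:L} the \emph{system at rest}. Le Balc'h \cite{LB} proved that the system at rest is approximately controllable on the nonzero Fourier modes, for $\alpha<\nu$ outside a countable set, when $\zeta$ is an arbitrary function of $(t,x)$. At rest the mean flow cannot be controlled. The Fourier modes also decouple, so a control in $\cE$ reaches only finitely many of them.

Our first goal is to show that all these obstructions disappear along trajectories for which $h$ is rough in time. Our second goal is the long time behaviour of \eqref{eq:B} when $h$ fluctuates randomly. For $G=0$, this is Rayleigh--B\'enard convection with a noisy heating plate.

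The mechanism is the following. An oscillation of $h$ at frequency $\delta^{-2}$ creates a boundary layer of thickness $\delta$. The interaction of two such layers acts on the bulk as a new wall temperature at order $\delta^5$, as a slip velocity at order $\delta^8$, and as a suction at order $\delta^9$. A rough trajectory supplies one of the two layers at all times and at arbitrarily high frequencies, and the control supplies the other.

\section{Main results}
\subsection{Functional framework}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and we set
\[
\X=\{u\in L^2(\Omega)^2\ ;\ \dv u=0,\ u_2=0\text{ on }\partial\Omega\}\times L^2(\Omega).
\]
For continuous $\eta$, let $\theta_h$ solve the heat equation with the boundary values of $\theta$ and zero initial datum. It is bounded by $\sup|h|$. The pair $(u,\theta-\theta_h)$ satisfies homogeneous boundary conditions, and the extra term $\dv(u\theta_h)$ is harmless in energy estimates. The usual two dimensional theory therefore gives, for $y_0\in\X$, a unique solution $y\in C([0,T];\X)$ with $(u,\theta-\theta_h)\in L^2(0,T;H^1_0)$. It depends smoothly on $(y_0,\eta)\in\X\times C([0,T];\R^d)$. System \eqref{eq:L} is solved in the same way.

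We write $\widehat\varphi(\tau)=\int e^{-i\tau t}\varphi(t)\,dt$.
\begin{defi}\label{def:rough}
A path $\eta:[0,T]\to\R^d$ is \emph{rough} if there is $s\in(0,1)$ such that $\eta\in C^{s/2}([0,T])$ and
\[
\limsup_{\lambda\to+\infty}\lambda^s\|\widehat{c\cdot\eta}\|_{L^2(\lambda,2\lambda)}=+\infty\qquad\text{for every nonzero }c\in C^1_c((0,T);\C^d).
\]
\end{defi}
Almost every Brownian path is rough, see Lemma \ref{lem:BM}.

\subsection{Approximate controllability of the linearized system}
Set $r=\sqrt{\alpha/\nu}$. A real trigonometric polynomial $g$ is \emph{asymmetric} if it is invariant under no isometry of $\T$ other than the identity. An example is $\cos x+\sin2x$. In Section \ref{sec:sat} we attach to such a $g$ a finite set $\mathcal R_g\subset(0,\infty)$ and, when $r\notin\mathcal R_g$, a countable set $\mathcal N_{g,\alpha,\nu}\subset\R$. We use one of two hypotheses.
\begin{itemize}
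\item[(H1)] $\cE$ contains $1,\cos x,\sin x$. If $r^3+r=4$, it also contains $\cos2x,\sin2x$.
\item[(H2)] $\cE$ contains $1+\varepsilon g$, where $g$ is asymmetric, $\|\varepsilon g\|_\infty<1$, $r\notin\mathcal R_g$ and $\varepsilon\notin\mathcal N_{g,\alpha,\nu}$.
\end{itemize}

\begin{theo}\label{th:control}
Let $\alpha,\nu,L,T>0$ and $G\in\R$, and assume (H1) or (H2). Let $y$ be the solution of \eqref{eq:B} associated with any $y_0\in\X$ and any rough path $\eta$. Then, for every initial datum in $\X$, the final states $(v,\vartheta)(T)$ of \eqref{eq:L}, with $\zeta\in C_c^\infty((0,T);\cE)$, are dense in $\X$.
\end{theo}

\subsection{Exponential mixing of the nonlinear system}
Let $W$ be a standard Brownian motion in $\R^d$, and let
\begin{equation}\label{eq:OU}
d\eta=t_c^{-1}(\bar\eta-\eta)\,dt+\sigma\,dW,\qquad\bar\eta\in\R^d,\quad t_c>0,\quad\sigma>0.
\end{equation}
Then $U=(u,\theta,\eta)$ is a Markov process in $\mathbf H=\X\times\R^d$.

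\begin{theo}\label{th:mix}
Assume either (H1), or (H2) and $G=0$. For all $\bar\eta,t_c,\sigma$ as above, the process \eqref{eq:B}, \eqref{eq:OU} has a unique stationary probability measure $\mathfrak m$. There are $C,c>0$ such that, for all $U_0\in\mathbf H$, $t\ge0$ and $\Phi\in C^1(\mathbf H)$ with $|\Phi(U)|+\|D\Phi(U)\|\le e^{\|U\|}$,
\[
\Big|\E\,\Phi(U(t))-\int\Phi\,d\mathfrak m\Big|\le Ce^{C\|U_0\|^2}e^{-ct}.
\]
Moreover, every finite dimensional projection of $\mathfrak m$ has a density.
\end{theo}

\begin{rmk}
Several comments are in order.
\begin{itemize}
\item Five Fourier modes are enough for all parameters. Three are enough except possibly at one Prandtl number. Under (H2), one can take $d=1$.
\item Some assumption on $\eta$ is needed in Theorem \ref{th:control}, as the system at rest shows.
\item Asymmetry cannot be dropped from (H2). Let $d=1$, $G=0$, $y_0=0$, and suppose that $g$ has a symmetry. Then $y$ and all the states of \eqref{eq:L} reachable from $0$ share this symmetry.
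\item The mean heating $\bar\eta$ is arbitrarily large and the noise is arbitrarily weak. No noise acts in the bulk or on the velocity.
\end{itemize}
\end{rmk}
Physically, Theorem \ref{th:mix} says that the fluctuations of the plate select one statistical regime, even when the noiseless flow has several attractors. For instance, the expected convective heat flux $\E\int_\Omega u_2\theta$ converges exponentially to a limit independent of the initial state. Earlier work is discussed in Section \ref{sec:refs}.

\section{Proof of the approximate controllability}
\subsection{The adjoint system}
Let $\Psi=(\psi,\xi)$ be a real solution, with $\Psi(T)\in\X$, of
\begin{equation}\label{eq:A}
\left\{\begin{array}{l}
-\partial_t\psi-\nu\Delta\psi+\nabla q=(\nabla\psi+\nabla\psi^T)u+\theta\nabla\xi,\quad\dv\psi=0,\\
-\partial_t\xi-\alpha\Delta\xi=u\cdot\nabla\xi+\psi_2,\\
\psi=0,\quad\xi=0\quad\text{on }\partial\Omega.
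\end{array}\right.
\end{equation}
A solution of \eqref{eq:L} starting from $0$ satisfies $\langle(v,\vartheta)(T),\Psi(T)\rangle=\alpha\int_0^T\!\int_\T\zeta\,\xi_z|_{z=0}$. Let $\cF$ be the space of complex trigonometric polynomials $f$ such that
\[
\int_\T\xi_z(t,x,0)f(x)\,dx=0\qquad\text{for all }t\in(0,T).
\]
By duality, we have to prove that $\cE\subset\cF$ implies $\Psi=0$.

Extend $\eta$ to a compactly supported function in $C^{s/2}(\R)$. Let $y^0=(u^0,\theta^0)$ solve the system at rest on $\R$, with wall temperature $h$, and vanish for very negative times. By the Poisson formula for the heat equation, $\theta^0$ and $z\theta^0_z$ are H\"older continuous and $|\theta^0_z|\le Cz^{s-1}$. The remainder $\tilde y=y-y^0$ vanishes on the walls, and
\begin{equation}\label{eq:rem}
\partial_t\tilde u-\nu\Delta\tilde u+\nabla\tilde p=\tilde\theta e_2+Ge_1-u\cdot\nabla u,\qquad
\partial_t\tilde\theta-\alpha\Delta\tilde\theta=-u_1\theta^0_x-\frac{u_2}z\,z\theta^0_z-u\cdot\nabla\tilde\theta.
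\end{equation}
We often use $u_2=-\int_0^z\partial_xu_1=\int_z^L\partial_xu_1$, and the same formula for the other velocity fields.

\begin{lem}\label{lem:reg}
The functions $u^0,\tilde u,\tilde\theta,\psi,\xi$, their first derivatives in $t$, their first two derivatives in $z$, and $\nabla q$ are continuous on $(0,T)\times\overline\Omega$, together with all their $x$-derivatives.
\end{lem}
\begin{proof}
All statements are local in time and include all $x$-derivatives. Since $\partial_x$ preserves the boundary conditions, energy estimates on difference quotients give $\tilde y,\Psi\in L^\infty L^2\cap L^2H^1$, by induction on the number of $x$-derivatives. Hence $u_2$ is bounded, and $u$ and $u_2/z$ are in $L^2L^\infty$. The right-hand sides in \eqref{eq:rem} are then in $L^2L^2$. So $\tilde y\in L^\infty H^1$, and $\tilde y$ is bounded.

Now \eqref{eq:A} and \eqref{eq:rem} are heat and Stokes systems with bounded lower order coefficients. Maximal regularity puts the unknowns in $W^{2,1}_p$ for all $p<\infty$, so the right-hand sides are H\"older continuous. Schauder estimates conclude for the temperatures. For the velocities, the analyticity of the Stokes semigroup shows that the pressure gradient is H\"older in time with values in $L^p$. The $x$-derivative of the pressure is therefore H\"older continuous. We apply scalar Schauder estimates to the first component and recover the second from the divergence. The field $u^0$ is treated in the same way.
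\end{proof}

\subsection{Thermal waves}
For $0<\delta\le1$, set $\ell=e^{-cz/\delta}$ and $\ell'=e^{-c(L-z)/\delta}$. The constant $c>0$ may decrease from line to line, so that $z^a\ell\lesssim\delta^a\ell$.

Let $\beta=\sqrt{i/\alpha}$ and $\mu=\sqrt{i/\nu}$, with positive real parts. Let $E(z)=e^{-\beta z}$, and let $F$ be the bounded solution on $(0,\infty)$ of $iF''-\nu F''''=E$, $F(0)=F'(0)=0$. Then $F'$ decays exponentially, and
\begin{equation}\label{eq:Lap}
\int_0^\infty F(z)e^{-\mathsf pz}\,dz=-\frac1{\nu\beta(\beta+\mu)}\,\frac1{\mathsf p(\mathsf p+\beta)(\mathsf p+\mu)}.
\end{equation}
For $k\in\Z$ and $\tau=\delta^{-2}$, let $e^{i\tau t}Y_{\tau,k}$ be the solution of the system at rest with wall temperature $e^{i(\tau t+kx)}$. We write $Y_{\tau,k}=(v,\vartheta)(z)e^{ikx}$, and $\varpi=ikv_2-v_1'$ for its vorticity. Its leading part $Y^\sharp_{\tau,k}$ is defined by
\[
\vartheta^\sharp=E(z/\delta),\qquad v^\sharp=\big(-ik\delta^3F'(z/\delta),\,-k^2\delta^4F(z/\delta)\big),\qquad\varpi^\sharp=ik\delta^2F''(z/\delta).
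\]

\begin{lem}\label{lem:wave}
For fixed $k$,
\begin{gather*}
|\vartheta-\vartheta^\sharp|\lesssim\delta^2\ell,\quad|v_1-v_1^\sharp|\lesssim\delta^4,\quad|v_2-v_2^\sharp|\lesssim\delta^4z,\quad|\varpi-\varpi^\sharp|\lesssim\delta^3(\ell+\ell'),\\
|z\vartheta'|\lesssim\ell,\qquad|v_2|\lesssim\delta^4(L-z),\qquad|\varpi'|\lesssim\delta(\ell+\ell').
\end{gather*}
\end{lem}
\begin{proof}
We may take $\delta$ small. We have $\vartheta=\sinh(\beta_k(L-z))/\sinh(\beta_kL)$, with $\beta_k=\sqrt{k^2+i\tau/\alpha}=\beta/\delta+O(\delta)$. This gives the bounds on $\vartheta$. If $k=0$, then $v=0$.

Let $k\ne0$. The no-slip condition means that $\varpi$ is orthogonal to $\sinh k(L-z)$ and $\sinh kz$. Moreover $i\tau\varpi-\nu(\varpi''-k^2\varpi)=ik\vartheta$, and $\varpi^\sharp$ solves this equation up to $O(\delta^2\ell)$. Hence, with $\mu_k=\sqrt{k^2+i\tau/\nu}$,
\[
\varpi-\varpi^\sharp=Ae^{-\mu_kz}+A'e^{-\mu_k(L-z)}+O(\delta^4\ell),
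\]
and the last term has derivative $O(\delta^3\ell)$. Since $\int_0^\infty F''=0$, the two moments of $\varpi^\sharp$ are $O(\delta^4)$. The orthogonality conditions form a system for $(A,A')$ with matrix $\mu_k^{-1}(\sinh(kL)I+O(\delta))$. So $A,A'=O(\delta^3)$, which gives the bounds on $\varpi$. Those on $v$ follow from $v_1=-\int_0^z\cosh k(z-z')\,\varpi(z')\,dz'$ and from the divergence condition.
\end{proof}

\subsection{High frequency estimates}
For a function $\varphi$ on $(0,T)\times\Omega$, we write $\varphi=O(\mathsf m(z))$ if each $\partial_x^j\varphi$ is bounded by $C\mathsf m(z)$ on compact time intervals. We write $\varphi\prec w(\delta,z)$ if, for all $\chi\in C_c^\infty(0,T)$ and $j\ge0$,
\[
\big\|\widehat{\chi\partial_x^j\varphi}(\cdot,\cdot,z)\big\|_{L^2(\{|\tau|\ge\delta^{-2}\}\times\T)}\le Cw(\delta,z),\qquad0<\delta\le1,\quad0<z<L.
\]
Such bounds can be integrated in $z$. A \emph{weight} is a finite sum of terms $\delta^a\ell$, $\delta^a\ell'$ and $\delta^a(z+\delta)^{a'}$ with $a,a'\ge0$, at least one of them of the last type.

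\begin{lem}\label{lem:rules}
\begin{enumerate}
\item[(i)] If $\varphi_i=O(\mathsf m_i)$ and $\varphi_i\prec w_i$, then $\varphi_1\varphi_2\prec\mathsf m_1w_2(2\delta,\cdot)+\mathsf m_2w_1(2\delta,\cdot)$.
\item[(ii)] If $\varphi=O(\mathsf m)$ and $\varphi\prec\delta^a\mathsf m$ with $a>2n+1$, then $|\tau|^n\widehat{\chi\varphi}$ is integrable in $\tau$ and $\partial_t^n\varphi=O(\mathsf m)$.
\item[(iii)] Let $w$ be a weight, and let $\varphi=O(1)$ solve a forward or backward heat equation with source $\prec w$ and boundary values $\prec\delta^2w$. Then $\varphi\prec\delta^2w$ and $\varphi_z\prec\delta w$. If all the exponents $a$ are positive, then $\varphi_{zz}\prec w$.
\item[(iv)] The same holds for the Stokes system with no-slip conditions, when $w=\delta^a$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Localize both factors in time. Let $S$ be a smooth cutoff to $|\tau|<\delta^{-2}/2$, equal to $1$ on $|\tau|\le\delta^{-2}/4$. The product $S\varphi_1\,S\varphi_2$ has no frequency above $\delta^{-2}$, and $S$ is uniformly bounded on $L^\infty$. We estimate $(\varphi_1-S\varphi_1)\varphi_2+S\varphi_1(\varphi_2-S\varphi_2)$ in $L^2$.

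(ii) Use the Cauchy--Schwarz inequality on dyadic blocks in $\tau$, and the Sobolev embedding in $x$.

(iii) Take the Fourier transform of $\chi\varphi$ in $(t,x)$. For $|\tau|\ge\delta^{-2}$ and all $k$, the Dirichlet Green function is $O(\delta e^{-c|z-z'|/\delta})$ and its $z$-derivative is $O(e^{-c|z-z'|/\delta})$. Minkowski's inequality gives the bounds for the source. The boundary values contribute explicit exponentials, which we sum over dyadic blocks. The cutoff adds the source $\chi'\varphi$, so a bound $\varphi\prec w'$ improves to $\varphi\prec\delta^2(w+w')$. We iterate finitely many times from $w'=1$. If the exponents are positive, a dyadic sum gives $\varphi_t\prec w$, and the equation gives $\varphi_{zz}\prec w$.

(iv) By the $L^2$ resolvent estimate, the pressure satisfies $\|\nabla\widehat\pi(\tau)\|\le C\|\widehat{\text{source}}(\tau)\|$, uniformly in $\tau$. The same is true of the $x$-derivatives. The embedding $H^1(0,L)\subset L^\infty$ gives $\pi_x\prec\delta^a$. We apply (iii) to the first component and integrate the divergence condition. The term with $\chi'$ is removed by iteration as before.
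\end{proof}

Suppose that a source contains the product of an $O(1)$ coefficient with the unknown or its gradient, also $O(1)$. Of the two terms given by (i), the one where the unknown carries the high frequencies can be ignored. Indeed, each application of (iii) or (iv) improves it by a factor $\delta$. We say that it is \emph{absorbed}.

We write $\omega=\partial_xu_2-\partial_zu_1=\omega^0+\tilde\omega$.
\begin{lem}\label{lem:traj}
We have
\[
\tilde\theta\prec\delta^{s+2}\ell+\delta^{2s+5},\qquad\tilde u\prec\delta^{s+4},\qquad\tilde\omega\prec\delta^{s+3}(\ell+\ell')+\delta^{s+6}.
\]
Moreover $\theta\prec\delta^s\ell+\delta^{2s+5}$ and $u\prec\delta^{s+3}\ell+\delta^{s+4}$.
\end{lem}
\begin{proof}
Write $h=\sum h_je^{ijx}$. Then $\|\widehat h_j\|_{L^2(|\tau|\ge\delta^{-2})}\lesssim\delta^s$, and $\widehat{y^0}=\sum\widehat h_jY_{\tau,j}$ for $\tau\ge1$. Lemma \ref{lem:wave} gives
\[
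\theta^0,\ z\theta^0_z\prec\delta^s\ell+\delta^{10},\quad u^0\prec\delta^{s+3}\ell+\delta^{s+4},\quad\nabla u^0\prec\delta^{s+2},\quad\nabla\omega^0\prec\delta^{s+1}(\ell+\ell')+\delta^{10}.
\]
By (iv) with $a=0$, we have $u\prec\delta^2$, and so $u_2/z\prec\delta^2$. The second equation of \eqref{eq:rem} gives $\tilde\theta\prec\delta^{s+2}$. The first one then gives $\tilde u\prec\delta^{s+4}$ and $\nabla\tilde u\prec\delta^{s+3}$.

It follows that $u_2/z\prec\delta^{s+4}/(z+\delta)$. Since $z\theta^0_z=O(z^s)$, the source for $\tilde\theta$ is $\prec\delta^s\ell+\delta^{2s+3}$, up to absorbed terms. This gives the bound on $\tilde\theta$.

Finally, $(\partial_t-\nu\Delta)\tilde\omega=\tilde\theta_x-u\cdot\nabla\omega$. Up to absorbed terms this source is $\prec\delta^{s+1}(\ell+\ell')+\delta^{s+4}$, and the boundary values are $\prec\delta^{s+3}$. We apply (iii).
\end{proof}

We will show that three traces of $\Psi$ vanish, one after the other. The stages are indexed by the order $m$ to which $\xi_z$ vanishes at the wall.
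\begin{itemize}
\item \emph{Stage $m=0$.} There is no assumption, and $a=\xi_z|_{z=0}$.
\item \emph{Stage $m=3$.} We assume $\xi_z|_{z=0}\equiv0$, and $a=\partial_z\psi_1|_{z=0}$.
\item \emph{Stage $m=4$.} We also assume $\partial_z\psi_1|_{z=0}\equiv0$, and $a=\partial_z^2\psi_1|_{z=0}$.
\end{itemize}
The leading part $\Psi^\sharp[a]=(\psi^\sharp,\xi^\sharp)$ is $(0,az)$ for $m=0$. For $m=3,4$ it is
\[
\psi^\sharp=\Big(a\frac{z^{m-2}}{(m-2)!},\ -a_x\frac{z^{m-1}}{(m-1)!}\Big),\qquad\xi^\sharp=\frac{a_x}\alpha\frac{z^{m+1}}{(m+1)!}.
\]
Set $w_m=\delta^{s+m+2}(z+\delta)+\delta^{s+4}(z+\delta)^m$.

\begin{lem}\label{lem:adj}
At stage $m$ we have
\begin{equation}\label{eq:adj}
\partial_z^n\psi\prec\delta^{s+m+2-n},\qquad\partial_z^n\xi\prec\delta^{2-n}w_m\qquad(n=0,1,2).
\end{equation}
In particular $a\prec\delta^{s+4}$. Moreover $\xi_z-\xi_z^\sharp=O(z^{m+1})$ and, if $m=3,4$, $\psi_1-\psi_1^\sharp=O(z^{m-1})$.
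\end{lem}
\begin{proof}
We first claim that \eqref{eq:adj} holds for an integer $0\le m\le4$ as soon as $\nabla\xi=O(z^m)$ and, if $m=4$, $\nabla\psi=O(z)$. By Lemma \ref{lem:traj}, the source terms of \eqref{eq:A} in which $u$ or $\theta$ carries the high frequencies are then $\prec\delta^{s+m}$. The others are absorbed. This gives the bounds on $\psi$, and therefore $\psi_2\prec\delta^{s+m+2}z$. The source for $\xi$ is now $\prec w_m$, up to absorbed terms, which proves the claim. Stage $0$ follows.

Assume $\xi_z|_{z=0}\equiv0$, so that $\nabla\xi=O(z)$. We use
\begin{equation}\label{eq:xizz}
\alpha\xi_{zz}+\psi_2=-\xi_t-\alpha\xi_{xx}-u\cdot\nabla\xi,
\end{equation}
together with $u=O(z)$ and $\psi_2=O(z^2)$. The claim with $m=1$ gives $\xi_{zz}\prec\delta^{s+3}$. By (ii), $\xi_{tzz}=O(1)$, so $\xi_t=O(z^2)$. Then \eqref{eq:xizz} gives $\xi_{zz}=O(z^2)$, and the claim applies with $m=3$.

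We have $w_3\lesssim\delta^{s+4}(z+\delta)^2$. Hence $\xi\prec\delta^{s+6}z^2$: this is immediate for $z\ge\delta$, and for $z\le\delta$ we integrate the bound on $\xi_{zz}$ twice. By (ii), $\xi_{tt}=O(z^2)$. Also by (ii), $\psi_{tz}=O(1)$, so $\partial_t\psi_1=O(z)$ and $\partial_t\psi_2=O(z^2)$. Differentiating \eqref{eq:xizz} in time gives $\xi_{tzz}=O(z^2)$, and so $\xi_t=O(z^4)$. Therefore
\begin{equation}\label{eq:xi4}
\alpha\xi_{zz}+\psi_2=O(z^4).
\end{equation}
Since $\psi_1=az+O(z^2)$, stage $3$ follows.

At stage $4$ we have $\nabla\psi=O(z)$, and \eqref{eq:A} gives $\nu\partial_z^2\psi_1=q_x+O(z)$. As $q_{xz}=O(1)$, we get $\psi_1=az^2/2+O(z^3)$. Then \eqref{eq:xi4} gives the expansion of $\xi_z$, and the claim applies with $m=4$.
\end{proof}

\subsection{Generation of new observations}
For fields $y=(u,\theta)$ and $Y=(v,\vartheta)$ with vorticities $\omega$ and $\varpi$, set
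\[
\mathcal T(y,Y,\Psi)=(\vartheta u+\theta v)\cdot\nabla\xi-(\varpi u+\omega v)\wedge\psi,\qquad u\wedge\psi=u_1\psi_2-u_2\psi_1.
\]
For $\tau',\tau>0$, and using $\varpi^\sharp$ as the vorticity of a leading part, define at stage $m$
\[
K_{jk}(\tau',\tau)=\int_0^\infty\mathcal T\Big(Y^\sharp_{\tau',j},\ \overline{Y^\sharp_{\tau,-k}},\ \Psi^\sharp[e^{-i(j+k)x}]\Big)\,dz.
\]
This function does not depend on $x$. It is smooth and homogeneous of degree $-(m+5)/2$. Let $\kappa_m(j,k)=K_{jk}(1,1)$, and let $\cB_m$ be the bilinear map defined by
\[
\cB_m(e^{ijx},e^{ikx})=\kappa_m(j,k)e^{i(j+k)x}.
\]

\begin{prop}\label{prop:bracket}
At stage $m$, for all $b\in\cE$, $f\in\cF$ and $t\in(0,T)$,
\[
\int_\T a(t,x)\,\cB_m(b,f)(x)\,dx=0.
\]
\end{prop}
\begin{proof}
Let $f=\sum f_ke^{ikx}$ and $\chi\in C_c^\infty(0,T)$. Let $\lambda=\delta^{-2}$ be large and $\tau\in(\lambda,2\lambda)$. Set $Y=\sum f_k\overline{Y_{\tau,-k}}$, so that $e^{-i\tau t}Y$ solves the system at rest with wall temperature $e^{-i\tau t}f$. We multiply \eqref{eq:A} by $\chi e^{-i\tau t}Y$ and integrate by parts. The boundary term vanishes because $f\in\cF$. Using $u\cdot\nabla v+v\cdot\nabla u=\nabla(u\cdot v)+\varpi u^\perp+\omega v^\perp$, we get
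\begin{equation}\label{eq:id}
\iint e^{-i\tau t}\,\mathcal T(y,Y,\chi\Psi)=\iint e^{-i\tau t}\,Y\cdot\chi'\Psi.
\end{equation}
We measure all terms in $L^2(\lambda,2\lambda)$, by Plancherel's identity at fixed $z$ followed by integration in $z$. A term is \emph{negligible} if it is $O(\delta^{2s+m+5})$. In particular, terms of size $\delta^{s+m+6}$ are negligible. We will use
\begin{equation}\label{eq:aux}
\ell w_m\lesssim\delta^{s+m+3}\ell,\qquad\delta^2w_m\lesssim\delta^{s+m+2},\qquad\int_0^L\big(|v_1|+z^{s-1}|v_2|+z|\varpi|\big)\,dz\lesssim\delta^4.
\end{equation}
By \eqref{eq:adj} and \eqref{eq:aux}, the right-hand side of \eqref{eq:id} is $O(\delta^{s+m+6})$.

On the left, replace $y$ by $y^0+\chi_1\tilde y$, where $\chi_1\in C_c^\infty(0,T)$ equals $1$ on the support of $\chi$. Split $\chi\Psi=(1-S)\chi\Psi+S\chi\Psi$, where $S$ is a smooth cutoff to $|\tau|\le\lambda/2$, equal to $1$ on $|\tau|\le\lambda/4$.

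\emph{Step 1: high frequencies of $\Psi$.} We use \eqref{eq:adj} and the uniform bounds $u=O(z)$, $\omega=O(1)$, $\theta_x=O(1)$, $\theta_z=O(z^{s-1})$. The term $\vartheta u\cdot\nabla\xi$ contributes at most $\int\ell z\,\delta w_m\,dz\lesssim\delta^{s+m+6}$. We integrate $\theta v\cdot\nabla\xi$ by parts into $-\xi\,v\cdot\nabla\theta$. By \eqref{eq:aux}, this term and the terms containing $\psi$ are $O(\delta^4\delta^{s+m+2})$. All of them are negligible.

\emph{Step 2: low frequencies of $\Psi$.} Only the frequencies $\tau'\in[\lambda/2,5\lambda/2]$ of $y$ contribute. In this range we compare $\widehat y$ with $\sum\widehat h_jY^\sharp_{\tau',j}$ in $L^2$. By Lemma \ref{lem:traj}, the first line of Lemma \ref{lem:wave} and its bound on $|v_2|$ hold for $y$ with an extra factor $\delta^s$. There are two additional errors, $\delta^{2s+5}$ in $\theta$ and $\delta^{s+6}$ in $\omega$. They are multiplied by $v$ and contribute $O(\delta^{2s+9})$, which is negligible since $m\le4$. The remaining products satisfy the following bounds, where the factor $\delta^s$ is omitted.
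\[
\begin{array}{c|c|c|l}
\text{product}&\text{leading part}&\text{error}&\text{multiplied by}\\\hline
\vartheta u_1,\ \theta v_1&\delta^3\ell&\delta^4\ell&\xi_x=O(z^{m+1})\\
\vartheta u_2,\ \theta v_2&\delta^4\ell&\delta^5\ell&\xi_z=O(z^m)\\
\varpi u_1,\ \omega v_1&\delta^5\ell&\delta^6\ell+\delta^7\ell'&\psi_2=O(z^{m-1}(L-z)^2)\\
\varpi u_2,\ \omega v_2&\delta^6\ell&\delta^7\ell+\delta^8\ell'&\psi_1=O(z^{m-2}(L-z))
\end{array}
\]
The operator $S\chi$ preserves the bounds in the last column. For $m=0$, the last two rows are to be read with $m=3$. They are then $O(\delta^{s+8})$, hence entirely negligible.

The errors contribute $O(\delta^{s+m+6})$ near $z=0$ and $O(\delta^{s+10})$ near $z=L$. By Lemma \ref{lem:adj}, replacing $\Psi$ by $\Psi^\sharp[a]$ in the leading parts also costs $O(\delta^{s+m+6})$. Set $a_n(t)=\int_\T ae^{inx}dx$. We have shown that
\[
\sum_{j,k}f_k\int K_{jk}(\tau',\tau)\,\widehat h_j(\tau')\,\widehat{S\chi a_{j+k}}(\tau-\tau')\,d\tau'
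\]
is negligible.

\emph{Step 3: freezing the kernel.} On the range of integration, $|K_{jk}(\tau',\tau)-K_{jk}(\tau,\tau)|\lesssim\delta^{m+7}|\tau-\tau'|$. Since $a\prec\delta^{s+4}$, the function $\tau\widehat{\chi a_n}$ is integrable. By Young's inequality, we can replace the kernel by $\tau^{-(m+5)/2}\kappa_m(j,k)$ at the cost $O(\delta^{s+m+7})$. We can then remove $S$ at the cost $O(\delta^{s+m+9})$. Dividing by $\tau^{-(m+5)/2}$, we find
\[
\|\widehat{c\cdot\eta}\|_{L^2(\lambda,2\lambda)}\lesssim\delta^{2s}=\lambda^{-s},\qquad c_i(t)=\chi(t)\int_\T a\,\cB_m(b_i,f)\,dx.
\]
The function $c$ is $C^1$, so Definition \ref{def:rough} gives $c=0$.
\end{proof}

\subsection{Vanishing of the three traces}\label{sec:sat}
We first compute the symbols. With integrals over $(0,\infty)$, set
\[
H_m=\int\frac{z^m}{m!}F\bar E,\qquad M_m=\bar\beta H_{m+1},\qquad D_m=\int\frac{z^{m-2}}{(m-2)!}F\bar F'',\qquad D_m'=\re\int\frac{z^{m-1}}{(m-1)!}F'\bar F''.
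\]
An integration by parts gives $\int\frac{z^{m+1}}{(m+1)!}F'\bar E=M_m-H_m$. Substituting the leading parts in $\mathcal T$, with $n=j+k$, we obtain
\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa_0=-\Theta_0,\qquad\kappa_m=i\Big[\frac n\alpha\Theta_m-jk\big(jD_m+k\bar D_m+2nD_m'\big)\Big]\quad(m=3,4),\\
\text{where }\Theta_m=j^2M_m+k^2\bar M_m+2jk\re(M_m-H_m).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:const}
Let $\gamma_1=5-r+r^2-r^3$ and $\gamma_2=3-r-r^2-r^3$.
\begin{enumerate}
\item[(i)] $\im M_0>0$, and $(\re M_0,\re(M_0-H_0))$ is a nonzero multiple of $(\gamma_1,\gamma_2)$.
\item[(ii)] $\im D_3\ne0$ and $\im D_4\ne0$.
\item[(iii)] $\re M_3\cdot\re M_4\ne0$, except for finitely many values of $r$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X=(1+ir)^{-1}$ and $X_1=(1-i)/2$. Differentiate \eqref{eq:Lap} at $\mathsf p=\bar\beta$, and use $\beta=i\bar\beta$ and $\mu=r\beta$. For some $c_0>0$,
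\[
H_0=-c_0X,\qquad M_m=\bar\beta^{-m}H_0\sum_{l+l'\le m+1}X_1^lX^{l'}.
\]
In particular $M_0=-c_0X(\frac{3-i}2+X)$. Since $\re X>0$, $\im X<0$ and $\im X^2<0$, we get $\im M_0>0$. The two real parts in (i) are $-c_0\gamma_l/(2(1+r^2)^2)$, $l=1,2$.

Up to a nonzero real factor, $\re M_m$ equals $\re\big[e^{im\pi/4}rX\sum X_1^lX^{l'}\big]$, which is a rational function of $r$. Its limit as $r\to\infty$ is $\sqrt2\re[e^{i(m-3)\pi/4}(1-X_1^{m+2})]$. This is nonzero for $m=3,4$, which proves (iii).

For (ii), an integration by parts gives $\im D_m=-\im\int z^{m-3}F\bar F'$. Write $\beta=(1+i)A$, $\mu=(1+i)B$ and $\Sigma=A^2+B^2$. The function $F'$ is a multiple of $(e^{-\beta z}-e^{-\mu z})/(\mu-\beta)$. By \eqref{eq:Lap}, $\im\int z^lF\bar F'$ is therefore a positive multiple of $(\Gamma_l(A,B)-\Gamma_l(B,A))/(B-A)$, where
\[
\Gamma_0(A,B)=\frac{A+B}{8\Sigma}\,\frac1{A^2},\qquad\Gamma_1(A,B)=\frac1{16\Sigma}\Big(\frac{1+4AB/\Sigma}{A^2}+\frac{3AB}{A^4}\Big).
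\]
Each term is a positive symmetric function times a negative power of $A$. So the quotient is positive, including in the limit $A=B$.
\end{proof}

\begin{prop}\label{prop:traces}
Assume (H1) or (H2). If $\cE\subset\cF$, then $\xi_z=\partial_z\psi_1=\partial_z^2\psi_1=0$ on $\{z=0\}$.
\end{prop}
\begin{proof}
At stage $0$, Proposition \ref{prop:bracket} says that $\cB_0(\cE,\cF)\subset\cF$. At stages $3$ and $4$, $\cF$ contains all trigonometric polynomials.

\emph{Case 1: hypothesis (H1).} By linearity we may use $b=1$ and $b=e^{\pm ix}$. The number $\kappa_0(1,1)=\kappa_0(-1,-1)$ is a nonzero multiple of $\gamma_1+\gamma_2=2(4-r-r^3)$. So $e^{\pm2ix}\in\cF$ in all cases. For $|k|\ge2$ we have $\im\kappa_0(\pm1,k)=(k^2-1)\im M_0\ne0$. By induction, $\cF$ contains every $e^{ikx}$, and $\xi_z|_{z=0}=0$.

At stage $3$, and then at stage $4$, we get $\kappa_m(j,k)a_{j+k}=0$ for $|j|\le1$ and all $k$. By \eqref{eq:kappa},
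\[
\re\kappa_m(j,k)=(k-j)\Big[\frac{n^2}\alpha\im M_m-jk\im D_m\Big].
\]
For each $n$, this is nonzero for a suitable $j$. We take $j=1$ if $n=0$, $j=0$ if $n\im M_m\ne0$, and $j=-\operatorname{sign}n$ otherwise. Hence $a=0$.

\emph{Case 2: hypothesis (H2).} Write $g=\sum g_je^{ijx}$ and $J=\{j>0\ ;\ g_j\ne0\}$. By asymmetry, $\gcd J=1$ and $J$ has at least two elements. Let $N>N'$ be the two largest. We define $\mathcal R_g$ as the finite set of $r$ for which
\[
\re M_3\cdot\re M_4=0,\quad\text{or}\quad\gamma_1j+\gamma_2k=0\ \text{ for some integers }1\le|j|\le N,\ 0\le k\le2N.
\]
Let $b=1+\varepsilon g$, with $\varepsilon$ in the interval $I=\{\|\varepsilon g\|_\infty<1\}$. The set $\mathcal N_{g,\alpha,\nu}$ consists of $0$ and of the zeros in $I$ of the countably many analytic functions found below.

\emph{Stage $0$, reduction to $\varepsilon=0$.} By \eqref{eq:kappa},
\[
\cB_0(b,f)=M_0b''f+\bar M_0bf''+2\re(M_0-H_0)\,b'f'.
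\]
Let $\mathcal G$ be the closure in $C^\infty(\T)$ of the real elements of $\cF$. Taking real and imaginary parts, we see that $\mathcal G$ is stable under
\[
P=b\,\partial_x^2-b'',\qquad Q=\gamma_1g''+\gamma_2g'\partial_x.
\]
The operator $-P$ is self-adjoint and nonnegative in $L^2(\T,dx/b)$, with kernel $\R b$. By the oscillation theorem for periodic Sturm--Liouville problems \cite[Chapter 8]{CL}, its eigenvalues satisfy $0=\lambda_0<\lambda_1\le\lambda_2<\lambda_3\le\lambda_4<\cdots$. The spectral projection $\Pi_n$ associated with $\{\lambda_{2n-1},\lambda_{2n}\}$ therefore has rank two and is analytic in $\varepsilon\in I$. At $\varepsilon=0$, it projects on $\cos nx$ and $\sin nx$.

Let $f\in\mathcal G$ be analytic. Then $\|P^lf\|\le C^{l+1}(2l)!$, so the coefficients of $f$ in the eigenbasis are $O(e^{-c\sqrt{\lambda_i}})$. For a distribution $\Lambda$ annihilating $\mathcal G$, the almost periodic function $t\mapsto\langle\Lambda,\cos(t\sqrt{-P})f\rangle$ is analytic on $\R$. Its Taylor series at $0$ vanishes, so it is zero. By the Hahn--Banach theorem, $\Pi_nf\in\mathcal G$, and $\Pi_nf$ is again analytic.

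Thus $\mathcal G$ contains all the functions $\Pi_nQ\,\Pi_{n_l}Q\cdots\Pi_{n_1}Qb$. We show next that, at $\varepsilon=0$, they span the range of $\Pi_n$ for each $n\ge1$. One of their $2\times2$ Gram determinants is then a nonzero analytic function of $\varepsilon$. Outside the zeros of these functions, $\mathcal G$ contains all the eigenfunctions of $P$, and $\xi_z|_{z=0}=0$.

\emph{Stage $0$, the case $\varepsilon=0$.} Let $V_n\subset\C$ be the real span of the coefficients of $e^{inx}$ in these functions. We have $Qe^{ikx}=-\sum_jjg_j(\gamma_1j+\gamma_2k)e^{i(j+k)x}$. Hence
\[
V_{k+j}\supset(\gamma_1j+\gamma_2k)\,g_jV_k\qquad\text{if }|j|\in J,\quad k\ge1,\quad k+j\ge1,\quad2k+j>N.
\]
The last condition excludes a contribution from $e^{-ikx}$. Since $\gamma_1\ne0$, we have $V_N\ne0$, and from any $k\ge N$ one of the steps $j=N,N'$ has a nonzero factor. So $V_n\ne0$ for arbitrarily large $n$.

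For large $n$ no factor vanishes, and $V_{n+j}=g_jV_n$ for $j\in J$. As $\gcd J=1$, the dimension of $V_n$ is eventually constant. Suppose that it equals one, and write $V_n=\R e^{i\phi_n}$. The sequence $e^{2i(\phi_{n+1}-\phi_n)}$ eventually has every $j\in J$ as a period, so it is eventually a constant $e^{-ix_0}$. Then $g_j=\bar g_je^{-ijx_0}$ for $j\in J$, that is, $g(x_0-x)=g(x)$. This contradicts asymmetry. So $V_n=\C$ for large $n$.

We now descend to any $n\ge1$ from $n+N$ or $n+N'$. The two factors cannot both vanish, because $\gamma_1-\gamma_2=2(1+r^2)\ne0$. If $n\le N$, the first one is nonzero because $r\notin\mathcal R_g$. So $V_n=\C$ for all $n\ge1$.

\emph{Stages $3$ and $4$.} At each time, the real function $a$ is in the kernel of the transpose of $\cB_m(b,\cdot)$. By \eqref{eq:kappa}, this transpose is
\[
\frac{\bar M_m}\alpha\big(\partial_x^3+\varepsilon\mathcal L_1+i\varepsilon\mathcal L_2\big).
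\]
Here $\mathcal L_1,\mathcal L_2$ are real differential operators independent of $\varepsilon$, $\mathcal L_1$ has principal part $g\partial_x^3$, and $\mathcal L_2$ has order at most two. Thus $(\partial_x^3+\varepsilon\mathcal L_1)a=0$ and $\mathcal L_2a=0$. From $\kappa_m(j,-j)=-2j^3\im D_m$ we get
\[
\mathcal L_21=-2\alpha\,\im D_m\,\re(1/\bar M_m)\,g'''\ne0.
\]
The solutions on $\R$ of $(\partial_x^3+\varepsilon\mathcal L_1)a=0$ form a three dimensional space, analytic in $\varepsilon\in I$. Periodicity and $\mathcal L_2a=0$ are linear conditions on this space, and at $\varepsilon=0$ they force $a=0$. So three of these conditions have a determinant which is a nonzero analytic function of $\varepsilon$. Outside its zeros, $a=0$.
\end{proof}

\subsection{Unique continuation: proof of Theorem \ref{th:control}}
Assume $\cE\subset\cF$, and let $\Xi=\partial_x\psi_2-\partial_z\psi_1$. By Proposition \ref{prop:traces}, the functions $\psi,\Xi,\xi$ have zero Cauchy data on $\{z=0\}$. Taking the curl in \eqref{eq:A}, we find, locally in time,
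\begin{gather*}
|\Delta\psi|=|\nabla\Xi|,\qquad|\xi_t+\alpha\Delta\xi|\lesssim|\nabla\xi|+|\psi|,\\
|\Xi_t+\nu\Delta\Xi|\lesssim|\nabla\Xi|+|\nabla\psi|+|\nabla\xi|+|\xi_x|/z.
\end{gather*}
Fix $t_0\in(0,T)$ and $\epsilon>0$. Let $\phi=(L-z)^2-K(t-t_0)^2$, with $K$ so large that $\{\phi\ge0\}$ stays away from $t=0$ and $t=T$. Let $\varphi$ be supported in $\{\phi\ge\epsilon\}$, with zero Cauchy data on $\{z=0\}$. For fixed $\varsigma\ge0$ and large $\lambda$, we have the classical Carleman estimate
\[
\mathcal I(\varphi):=\iint e^{2\lambda\phi}\big(\lambda^3|\varphi|^2+\lambda|\nabla\varphi|^2+\lambda^{-1}|\nabla^2\varphi|^2\big)\lesssim\iint e^{2\lambda\phi}|\varsigma\varphi_t+\Delta\varphi|^2.
\]
Indeed, up to a potential $O(\lambda)$, the conjugated operator has symmetric part $\Delta+\lambda^2\phi_z^2$ and skew part $\varsigma\partial_t-2\lambda\phi_z\partial_z-\lambda\phi_{zz}$. Their commutator is $-8\lambda\partial_z^2+8\lambda^3\phi_z^2$, and $\phi_z$ does not vanish on the support. This controls the first term of $\mathcal I$, and the symmetric part controls the others.

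Multiply $\psi,\Xi,\xi$ by a cutoff equal to $1$ on $\{\phi\ge2\epsilon\}$ and supported in $\{\phi\ge\epsilon\}$, and keep the same names. Hardy's inequality gives $\iint e^{2\lambda\phi}|\xi_x/z|^2\lesssim\lambda\mathcal I(\xi)$. Up to errors $O(e^{4\lambda\epsilon})$, we thus have
\[
\mathcal I(\psi)\lesssim\lambda^{-1}\mathcal I(\Xi),\qquad\mathcal I(\xi)\lesssim\lambda^{-3}\mathcal I(\psi),\qquad\mathcal I(\Xi)\lesssim\lambda^{-1}\mathcal I(\psi)+\lambda\mathcal I(\xi).
\]
So the three quantities are $O(\lambda e^{4\lambda\epsilon})$. Letting $\lambda\to\infty$ gives $\Psi=0$ on $\{\phi>2\epsilon\}$. Since $\epsilon$ and $t_0$ are arbitrary, $\Psi=0$ on $(0,T)$, and $\Psi(T)=0$ by continuity.\qed

\section{Proof of the exponential mixing}
\subsection{Roughness of the noise}
\begin{lem}\label{lem:BM}
Almost surely, every solution of \eqref{eq:OU} is rough on $[0,T]$.
\end{lem}
\begin{proof}
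We take $s=3/4$. The path $\eta-\sigma W$ is $C^1$ and contributes $O(\lambda^{-1})$ to the norm in Definition \ref{def:rough}. So we only consider $\mathsf N_\lambda(c)=\lambda^{1/2}\|\widehat{c\cdot W}\|_{L^2(\lambda,2\lambda)}$.

For deterministic $c$, we have $i\tau\,\widehat{c\cdot W}=\widehat{c'\cdot W}+\int e^{-i\tau t}c\cdot dW$. The first term is in $L^2(\R)$. The second is a Gaussian process in $\tau$, with variance $\|c\|_{L^2}^2$ and square integrable correlations. Its contribution to $\mathsf N_\lambda(c)^2$ has mean $\|c\|_{L^2}^2/2$ and variance $O(1/\lambda)$. Hence $\mathsf N_{2^n}(c)^2\to\|c\|_{L^2}^2/2$ almost surely.

Brownian paths belong almost surely to $B^{1/2}_{2,\infty}(0,T)$, see \cite{Roy}. So $\sup_{\lambda\ge1}\mathsf N_\lambda(c)\le C(W)\|c\|_{C^1}$. The convergence therefore extends from a countable dense set to all $c$ simultaneously. Since $s>1/2$, the lemma follows.
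\end{proof}

\subsection{A priori estimates}
Let $\cS(U,W)$ be the state at time $T$ of the solution issued from $U$. Set $p=15/8$ and
\[
\cV(U)=\|u\|^2+\|\theta\|^p+|\eta|^p,\qquad\Upsilon=1+\sup_{[0,T]}|W|^p.
\]
Since $p<2$, all exponential moments of $\Upsilon$ are finite.

\begin{lem}\label{lem:apriori}
If $T$ is large enough, then:
\begin{enumerate}
\item[(i)] $\cV(\cS)\le\frac12\cV(U)+C\Upsilon$, and $\sup_{t\le T}\cV(U(t))\le C(\cV(U)+\Upsilon)$;
\item[(ii)] the first two derivatives of $\cS$ are bounded by $e^{C(\cV(U)+\Upsilon)}$;
\item[(iii)] $\cS$ maps the product of a bounded set of $\mathbf H$ and a compact set of $C([0,T];\R^d)$ into a compact set. In particular $D_U\cS$ is compact.
\end{enumerate}
\end{lem}
\begin{proof}
For given $u$, split $\theta$ on $[t',t]$ into a solution with zero boundary values and a solution with zero initial value. The energy estimate and the maximum principle give
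\[
\|\theta(t)\|\le e^{-c(t-t')}\|\theta(t')\|+C\sup_{[t',t]}|\eta|.
\]
Using this on $[0,T/2]$ and on $[T/2,T]$, together with \eqref{eq:OU}, we get
\[
\|\theta(T)\|^p+|\eta(T)|^p\le\tfrac14(\|\theta_0\|^p+|\eta(0)|^p)+C\Upsilon
\]
for large $T$. Let $R=1+\|\theta_0\|+\sup_{[0,T]}|\eta|$. The same splitting and Ladyzhenskaya's inequality give $\|\theta(t)\|\le CR$ and $\int_0^T\|\theta\|_{L^4}^4\le CR^4$.

We need a bound on $u$ which is subquadratic in $R$. As in the background method \cite{DC}, take $\rho\in C_c^\infty(0,L)$ with $\rho(z)=z$ on $[\epsilon,L-\epsilon]$ and $|\rho^{(n)}|\le C\epsilon^{-n}$ for $n\le2$. Then
\[
\frac d{dt}\Big(\frac12\|u\|^2-\int\rho\theta\Big)+\nu\|\nabla u\|^2=G\int u_1+\int(1-\rho')u_2\theta-\alpha\int\rho''\theta.
\]
By Hardy's inequality, the right-hand side is at most
\[
\frac\nu2\|\nabla u\|^2+C\big(1+\epsilon^{1/2}\|\theta\|_{L^4}^2+\epsilon^{-3/2}R\big).
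\]
Taking $\epsilon=LR^{-1/2}/4$ gives
\[
\|u(t)\|^2\le e^{-ct}\|u_0\|^2+CR^{7/4},\qquad\int_0^T\|\nabla u\|^2\le C\|u_0\|^2+CR^{7/4}.
\]
Since $7/4<p$, this proves (i).

For \eqref{eq:L} with $\zeta=0$, the energy $\|v\|^2+R^{-2}\|\vartheta\|^2$ grows at most at the rate
\[
C\big(\|\nabla u\|^2+R+R^{-4}\|\theta\|_{L^4}^4\big).
\]
The time integral of this rate is at most $C(\cV(U)+\Upsilon)$. The same estimate allows sources in $L^2H^{-1}$. This covers the variations of $h$, after subtracting their bounded heat lifting. It also covers the second derivatives, whose sources are divergences of products of two $L^4L^4$ functions. This proves (ii).

In (iii), the paths $\eta$ range over a relatively compact set. By the Aubin--Lions lemma, any sequence of solutions has a subsequence which converges in $\X$ at some time $t_0<T$. It then converges at time $T$, by continuous dependence.
\end{proof}

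\subsection{A globally attracting state}
\begin{lem}\label{lem:attract}
Assume $G=0$ or $1\in\cE$. There is a constant input $\eta_*$ for which \eqref{eq:B} has an equilibrium $y_*$ attracting the bounded sets of $\X$ uniformly.
\end{lem}
\begin{proof}
If $G=0$, take $\eta_*=0$ and $y_*=0$. Otherwise we impose a strong stable stratification and average over the fast internal waves, in the spirit of \cite{EM}. Take $h=-N^2L$ with $N$ large, and write
\[
u=u_Pe_1+v,\qquad u_P=\frac G{2\nu}z(L-z),\qquad\theta=N^2(z-L)+N\vartheta.
\]
Then $w=(v,\vartheta)$ vanishes on the walls and solves $\partial_tw=N\Lambda w+\mathcal A(w)$. Here $\mathcal A$ does not depend on $N$, and $\Lambda w=(\mathbb P(\vartheta e_2),-v_2)$, where $\mathbb P$ is the Leray projection. The operator $\Lambda$ is bounded and skew-adjoint on $\X$. The energy identity for $(u,\vartheta)$ has right-hand side $G\int u_1$, so $w$ has an absorbing ball independent of $N$. Moreover
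\[
\frac12\frac d{dt}\|w\|^2+\mathcal D(w)=\mathcal Q(w),\qquad\mathcal D=\nu\|\nabla v\|^2+\alpha\|\nabla\vartheta\|^2,\quad\mathcal Q=-\int u_P'v_1v_2.
\]
On fields independent of $x$, both $\Lambda$ and $\mathcal Q$ vanish. On the Fourier mode $k\ne0$, $\Lambda$ has a basis of eigenvectors with stream functions $e^{ikx}\sin(l\pi z/L)$, $l\ge1$. Their eigenvalues $\pm ik/\sqrt{k^2+l^2\pi^2/L^2}$ are distinct. The Hermitian form of $\mathcal Q$ does not couple different $k$. It vanishes on each eigenvector, because $v_1$ and $v_2$ are in quadrature.

Let $\Pi$ be a finite truncation in this basis. Dividing the matrix entries of $\mathcal Q$ by the differences of eigenvalues, we obtain a symmetric finite rank operator $B$ with $2\langle Bw,\Lambda w\rangle=\mathcal Q(\Pi w)$. By Rellich's theorem, $|\mathcal Q(w)-\mathcal Q(\Pi w)|\le\mathcal D(w)/4$ if the truncation is large. Since $\Lambda$ is bounded, we can perturb $B$ so that its range consists of smooth compactly supported fields and
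\[
|\mathcal Q(w)-2\langle Bw,\Lambda w\rangle|\le\mathcal D(w)/2.
\]
This $B$ does not depend on $N$, and
\[
\frac d{dt}\Big(\frac12\|w\|^2-\frac1N\langle Bw,w\rangle\Big)+\frac12\mathcal D(w)\le\frac2N|\langle Bw,\mathcal A(w)\rangle|\le\frac CN(1+\|w\|)\|w\|^2.
\]
For large $N$, this gives exponential decay in the absorbing ball.
\end{proof}

Set $U_*=(y_*,\eta_*)$ and $U_n=U(nT)$. For every bounded set $\mathbf B\subset\mathbf H$ and every neighbourhood $\mathcal O$ of $U_*$, there is $n$ such that
\begin{equation}\label{eq:irr}
\inf_{U_0\in\mathbf B}\operatorname{Prob}(U_n\in\mathcal O,\ U_{n+1}\in\mathcal O)>0.
\end{equation}
Indeed, consider the input which goes linearly from $\eta(0)$ to $\eta_*$ in unit time and then stays there. The corresponding paths $W$ form a relatively compact set. Their tubular neighbourhoods of a given radius therefore have Wiener measure bounded from below. Finally, $\cS$ is Lipschitz on bounded sets.

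\subsection{Spectral gap: proof of Theorem \ref{th:mix}}
Let $\cP\Phi(U)=\E\,\Phi(\cS(U,W))$. For large $K$, set
\[
|\Phi|_0=\sup e^{-K\cV}|\Phi|,\qquad|\Phi|_1=\sup e^{-K\cV}\|D\Phi\|.
\]
Let $\mathcal C$ be the Banach space of complex $C^1$ functions for which both are finite. Let $\mathsf D=1+\|D\cS\|+\|D^2\cS\|$. By Lemma \ref{lem:apriori}, we can fix $K$ so that
\begin{equation}\label{eq:mom}
\big(\E[e^{2K\cV(\cS)}\mathsf D^{10}]\big)^{1/2}\le Ce^{3K\cV(U)/4}.
\end{equation}
In particular, $\cP$ is bounded on $\mathcal C$ and $\cP e^{K\cV}\le\frac12e^{K\cV}+C$.

\emph{Step 1: a gradient estimate.} Let $\mathsf J=D_U\cS$, and let $A$ be the restriction of $D_W\cS$ to the Cameron--Martin space. The induced variations of $\eta$ are all the $H^1$ paths vanishing at $0$. By Theorem \ref{th:control} and Lemma \ref{lem:BM}, the closure of the range of $A$ almost surely contains $\X\times\{0\}$. It is then equal to $\mathbf H$, since the variation of $\eta(T)$ is arbitrary.

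Let $A_n$ be the restriction of $A$ to the span of the first $n$ vectors of an orthonormal basis, and let $R_n=(I+nA_nA_n^*)^{-1}$. We have
\[
\langle R_nV,V\rangle=\min_\zeta\big(\|V-A_n\zeta\|^2+|\zeta|^2/n\big)\downarrow0.
\]
Since $\mathsf J$ is compact, $\|R_n^{1/2}\mathsf J\|\downarrow0$ almost surely. Write $\mathsf J=R_n\mathsf J+A_n(nA_n^*R_n\mathsf J)$, and integrate the second term by parts in the first $n$ Gaussian coordinates of $W$. With \eqref{eq:mom}, this gives
\[
\|D\cP\Phi(U)\|\le\epsilon_n(U)|\Phi|_1+C_ne^{K\cV(U)}|\Phi|_0,\qquad\epsilon_n(U)=\E\big[e^{K\cV(\cS)}\|R_n^{1/2}\mathsf J\|\big].
\]
The functions $\epsilon_n$ are continuous, bounded by $Ce^{K\cV}$, and decrease to $0$. By Dini's theorem, the convergence is uniform on compact sets.

Now $\|D\cP^2\Phi(U)\|\le\E[\|\mathsf J\|\,\|D\cP\Phi(\cS)\|]$. The quantity $e^{-K\cV(U)}\E[\|\mathsf J\|\epsilon_n(\cS)]$ is at most $Ce^{-K\cV(U)/4}$. It tends to $0$ uniformly on bounded sets, by Lemma \ref{lem:apriori}(iii), the tightness of $W$ and \eqref{eq:mom}. So it tends to $0$ uniformly on $\mathbf H$, and
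\begin{equation}\label{eq:DF}
|\cP^2\Phi|_1\le\tfrac12|\Phi|_1+C|\Phi|_0.
\end{equation}

\emph{Step 2: quasi-compactness.} We use Hennion's theorem \cite{Hen}. It states that a bounded operator $\cP$ on a Banach space has essential spectral radius at most $\varrho$ if, for a weaker norm $|\cdot|_0$, the image of the unit ball is totally bounded and $\|\cP^n\Phi\|\le C\varrho^n\|\Phi\|+C_n|\Phi|_0$.

Iterating \eqref{eq:DF} gives this inequality with $\varrho=2^{-1/2}$ and bounded $C_n$. The unit ball of $\mathcal C$ is equicontinuous and bounded on compact sets. So total boundedness follows from Ascoli's theorem, Lemma \ref{lem:apriori}(iii) and \eqref{eq:mom}. Hence $\cP$ is power bounded and quasi-compact. Its spectrum on the unit circle consists of finitely many semisimple eigenvalues, and the rest lies in a smaller disc.

\emph{Step 3: the eigenvalues of modulus one.} Let $\cP\Phi=\varsigma\Phi$ with $|\varsigma|=1$. Since $|\Phi|\le|\Phi|_0\,\cP^ne^{K\cV}$ for all $n$, the function $\Phi$ is bounded. The martingale $\varsigma^{-n}\Phi(U_n)$ converges almost surely to some $\mathsf M$, and $\Phi(U_0)=\E\,\mathsf M$.

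The chain returns infinitely often to a fixed bounded set. By \eqref{eq:irr}, there is almost surely a sequence along which both $U_n$ and $U_{n+1}$ tend to $U_*$. Along it, $\varsigma^n\mathsf M$ and $\varsigma^{n+1}\mathsf M$ both tend to $\Phi(U_*)$. If $\varsigma\ne1$, then $\mathsf M=0$ and $\Phi=0$. If $\varsigma=1$, then $\Phi\equiv\Phi(U_*)$. So, for every $\Phi\in\mathcal C$, the sequence $\cP^n\Phi$ converges exponentially in $\mathcal C$ to a constant, uniformly on the unit ball.

\emph{Step 4: conclusion.} The laws of $U_n$ are tight by Lemma \ref{lem:apriori}. So $\cP$ has a stationary measure $\mathfrak m$, which integrates $e^{K\cV}$. By Step 3, $\mathfrak m$ is unique and the constant is $\int\Phi\,d\mathfrak m$. Uniqueness makes $\mathfrak m$ stationary in continuous time. Lemma \ref{lem:apriori}(i) extends the convergence estimate to all $t\ge0$.

Finally, let $\Pi$ be a finite rank projection. Almost surely, some $\Pi A_n$ is onto. By Fubini's theorem and the submersion theorem, the law of $\Pi\cS(U,W)$ is absolutely continuous for every $U$. By stationarity, so is the image of $\mathfrak m$ under $\Pi$.\qed

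\section{Perspectives and related references}\label{sec:refs}
\subsection{Randomly forced convection}
On the torus, mixing by finitely many bulk modes is due to Hairer and Mattingly \cite{HM06,HM08} for the Navier--Stokes equations, and to F\"oldes, Glatt-Holtz, Richards and Thomann \cite{FGRT} for the Boussinesq system. With no-slip plates, \cite{FGRW} proves unique ergodicity for a bulk noise whose number of modes depends on the parameters. It requires a large Prandtl number if only the temperature is forced. For the Navier--Stokes equations in a bounded domain, Shirikyan \cite{Shi} treats a bounded, sufficiently nondegenerate noise in the boundary velocity, and \cite{Loc} treats a localized degenerate noise. We know of no published mixing theorem for convection in which the noise enters only through the wall temperature.

Several ideas used above come from these works and their relatives. The integration by parts against a regularized control follows \cite{HM06}. That almost sure density of the range is enough for mixing was shown, for bounded noise, by Kuksin, Nersesyan and Shirikyan \cite{KNS}. It is combined with the compactness of the derivative for Gaussian noise in \cite{LLL}. The irregularity of a noise is used to separate brackets in \cite{MP,KNS}, and Definition \ref{def:rough} is a Fourier analogue of true roughness \cite{FS}. In the works on fluids, the brackets come from differentiating a bulk observation in time. Here they come from the boundary layer expansion of Proposition \ref{prop:bracket}.

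\subsection{Controllability of the nonlinear system}
Linearizing around a well chosen trajectory is the principle of Coron's return method \cite{Cor}. Theorem \ref{th:control} is also a boundary counterpart of Sontag's universal nonsingular controls \cite{Son}. For interior temperature controls, local null controllability in dimension two is proved in \cite{Car,HS}, and global approximate controllability on the torus in \cite{NR,Ris}. For the Navier--Stokes equations, \cite{LLWZ,HLZZ} obtain global controllability with one scalar boundary control, which is a function of both time and space. As in our stages $3$ and $4$, two depth moments of a stress are used in \cite{HLZZ} to separate the wall shear from the adjoint pressure gradient. The mean flow induced by a thermal wave is the classical moving flame effect \cite{Dav}.

\subsection{Questions left open}
We do not treat profiles supported in a small arc, or the three dimensional channel. The exceptional values in (H1) and (H2) come from the leading order of the interaction, and we do not know whether they are true obstructions. We also do not prove Theorem \ref{th:mix} for a single profile when $G\ne0$. The only missing ingredient in that case is a substitute for Lemma \ref{lem:attract}.

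\end{document}
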